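# Sojourn times and the minimax rate of density estimation in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a stationary càdlàg process on the $d$-dimensional torus. Assume that it is geometrically $\rho$- and $\beta$-mixing, that its density is $s$-Hölder and bounded away from zero, and that its sojourn times $S_h$ in balls of radius $h$ are spatially homogeneous up to constants. We determine, up to constants, the minimax mean integrated square error over the geometrically mixing bi-Lipschitz time changes of $X$ whose density lies in a Hölder ball containing that of $X$ in its interior. For a record of length $T$ it is $h^{2s}$, where $h$ balances $\mathrm E\min(S_h,Th^{d+s})$ against $Th^{d+2s}$. A single data-driven projection estimator attains this rate for all such $X$ and all $s$, and has rate $1/T$ on trigonometric polynomials. The minimax rate is $1/T$ exactly when $X$ has a square-integrable local time. The best linear estimator obeys the same balance without the truncation, and can lose a power of $T$.

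MSC: 62G07, 62M, 62C20

Keywords: Density estimation, continuous time processes, sojourn time, local time, minimax rate, multifractal occupation measure

## 1 Introduction

We ask how accurately a marginal density can be estimated from a continuous record, given the local behaviour of the sample paths. The aim is a formula that assigns a minimax rate to an individual process, and an estimator that reaches this rate without knowing the process.

Bosq and Blanke (2004) compared two ways of obtaining the rate $1/T$: a data-driven projection estimator, when the density has a finite expansion, and the local time estimator, when the paths are irregular enough. For the latter phenomenon see Castellana and Leadbetter (1986), Bosq and Davydov (1999) and Comte and Merlevède (2005). Intermediate rates are known for classes defined by bounds on bivariate densities (Blanke and Bosq, 2000; see Blanke, 2004, for adaptation), for smooth paths (Sköld and Hössjer, 1999) and for diffusions (Dalalyan and Reiß, 2007; Strauch, 2018; Amorino and Gloter, 2021). All these rates come from balancing the bias and the variance of a linear estimator.

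We show that this balance is not the general rule. To a process $X$ we attach the model formed by its random time changes, that is, the same paths run at a slightly different, unknown speed. Let $S_h$ be the time that $X$ spends within distance $h$ of $X_0$ during $[0,1]$. For $s$-Hölder densities the minimax mean integrated square error (MISE) is of order $h^{2s}$, where

$$\mathrm E\min(S_h,\,Th^{d+s})\approx Th^{d+2s}.$$

For linear estimators the equation is $\mathrm ES_h\approx Th^{d+2s}$. We need no Markov property, scaling property or joint density. We do need three restrictions that are absent from Bosq and Blanke (2004): the state space is a torus on which the density is bounded above and below, strong mixing is strengthened to $\rho$- and $\beta$-mixing, and the sojourn times must be homogeneous in space up to constants.

The model and the estimator are defined in Section 2, and the minimax theorem is stated in Section 3. Section 4 computes the rate in terms of local time and of the multifractal spectrum of the sojourn times. Section 5 treats linear estimators, and gives an example where no data-driven truncation of the empirical Fourier series is optimal. All proofs are in Section 6.

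## 2 Notation and assumptions

Let $E=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure and the distance $|x-y|$ induced by the maximum norm. We write $\|\cdot\|$ for the norm of $L^2(E)$ and $\|\cdot\|_s$ for the usual Hölder norm of order $s>0$. Unless otherwise stated, $h\in\{1,\frac12,\frac14,\dots\}$ and $T\ge3$.

For a stationary process, $\rho(u)$ is the maximal correlation between the past up to time $0$ and the future from time $u$. The coefficient $\beta(u)$ is the total variation distance between their joint law and the product of their laws (see Bradley, 2005). All $\sigma$-fields are completed.

Let $X=(X_t,\ t\in\mathbb R)$ be an $E$-valued, strictly stationary càdlàg process with marginal density $p$. Its *sojourn times* are

$$S_h(t)=\int_t^{t+1}\mathbf 1\{|X_u-X_t|\le h\}\,du,\qquad S_h=S_h(0).$$

Throughout the paper we assume that, for some $M\ge2$:

- $A_1$: $M^{-1}\le p\le M$.
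- $A_2$: $\rho_X(u)+\beta_X(u)\le Me^{-u/M}$ for $u\ge0$.
- $A_3$: for all $h$ and all $\lambda>0$, almost surely,
$$M^{-1}\,\mathrm E\min(S_h,\lambda)\le \mathrm E[\min(S_h,\lambda)\mid X_0]\le M\,\mathrm E\min(S_h,\lambda).$$

Condition $A_3$ says that the process is not much slower in one place than in another. It holds whenever the law of $X$ is invariant under translations of $E$, since $S_h$ is then independent of $X_0$. It also holds for elliptic diffusions (Example 4.1).

**The model.** Fix $\kappa>1$, which may be arbitrarily close to $1$. A *clock rate* is a measurable process $w$, defined with $X$ on a possibly larger space, such that $(X,w)$ is strictly stationary and

$$\kappa^{-1}\le w\le\kappa,\qquad \mathrm Ew_0=1,\qquad \rho_{(X,w)}(u)+\beta_{(X,w)}(u)\le5Me^{-u/M}.\tag{2.1}$$

Put $A(u)=\int_0^uw_v\,dv$ and $Y_t=X_{A^{-1}(t)}$. Under $P^w=w_0\cdot P$ the process $Y$ is strictly stationary, with marginal density

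$$f_w(x)=p(x)\,\mathrm E[w_0\mid X_0=x].$$

This is classical (cf. Totoki, 1966). Indeed, for bounded $F$ and any $U>0$, $\mathrm E[w_0F(Y)]=U^{-1}\mathrm E\int_0^{A(U)}F(Y_{t+\cdot})\,dt$, and a time shift of $F$ changes the right side by $O(1/U)$.

We observe $(Y_t,\ 0\le t\le T)$ under $P^w$, without knowing $w$, and estimate $f_w$. The choice $w=1$ gives $X$ itself. The minimax risk is

$$R_T=\inf_{\tilde f}\ \sup_{w\in\mathcal W}\mathrm E^w\|\tilde f-f_w\|^2,\qquad \mathcal W=\{w:\ \|f_w\|_s\le L\},$$

where $\tilde f$ may depend on $s$, $L$ and the law of $X$. Whenever $\mathcal W$ appears we assume that

$$\|p\|_s<L.\tag{2.2}$$

**The critical bandwidth.** Put $\Omega(h,\lambda)=\mathrm E\min(1,S_h/\lambda)$, and let $\delta_T(h)\in(0,1]$ be the unique solution of

$$\Omega(h,Th^d\delta)=\delta.$$

Let $h_T$ be the smallest $h$ such that $\delta_T(h)\le h^s$, or equivalently such that

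$$\mathrm E\min(S_h,Th^{d+s})\le Th^{d+2s}.\tag{2.3}$$

By Lemma 6.1 these quantities are well defined, and

$$(4T)^{-1/(2s)}\le h_T\le 2T^{-1/(2s+d)}.\tag{2.4}$$

**The estimator.** Fix an even $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Set $K_h(x)=\sum_{n\in\mathbb Z^d}\chi(hn)e^{2\pi in\cdot x}$. For $1\le r\le11$, let $\mathrm{av}_r$ denote the average over $t$ in

$$J_r=[(2r-1)T/24,\ 2rT/24].$$

Finally, let

$$\mathcal H_T=\{2^{-j}:0\le j\le(\ln T)^2\},\qquad k_T=\lceil\ln T\rceil,\qquad \gamma_k=2^k/\sqrt T\quad(1\le k\le k_T).$$

1. Let $\hat S_h(t)$ be the sojourn times of $Y$. Define $\hat h_k$ as the smallest $h\in\mathcal H_T$ such that
$$\hat\Omega_{h,k}:=\operatorname*{median}_{1\le r\le5}\ \mathrm{av}_r\min\Big(1,\frac{\hat S_h(t)}{Th^d\gamma_k}\Big)\le\gamma_k.$$
The value $h=1$ always qualifies.

2. Set $g_k(x)=\operatorname{median}_{6\le r\le8}\mathrm{av}_rK_{\hat h_k}(x-Y_t)$. Orthonormalize $g_1,\dots,g_{k_T}$ in this order to obtain $e_1,\dots,e_{k_T}$, with $e_k=0$ if $g_k$ lies in the span of its predecessors.

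3. Let $\hat a_k$ be $\operatorname{median}_{9\le r\le11}\mathrm{av}_r\,e_k(Y_t)$, clipped to $[-T,T]$. Set
$$\hat f_T=\sum_{k=1}^{k_T}\operatorname{sign}(\hat a_k)\,(|\hat a_k|-\gamma_k)_+\,e_k.$$

Thus $\hat f_T$ is a thresholded projection estimator on a basis computed from the data. It does not depend on $s,L,M,\kappa$ or the law of $X$. Medians of means go back to Nemirovsky and Yudin (1983), and Humbert, Le Bars and Minvielle (2022) used pointwise medians of kernel estimators against outliers. Projection on the span of preliminary estimators is borrowed from linear aggregation (Rigollet and Tsybakov, 2007).

## 3 Rates of $\hat f_T$ and minimax optimality

Let $b_h(f)$ be the $L^2$ distance from $f$ to the trigonometric polynomials with frequencies $|n|_\infty\le1/(2h)$. We begin with an oracle inequality, which requires no smoothness.

**Proposition 3.1** *Under $A_1$–$A_3$ there is $C=C(d,M,\kappa,\chi)$ such that, for every clock rate $w$ and every $T\ge3$,*

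$$\mathrm E^w\|\hat f_T-f_w\|^2\le C\min_{h\in\mathcal H_T}\big\{b_h(f_w)^2+\delta_T(h)^2\big\}.$$

Since $\delta_T(h)^2\le1/(Th^d)$, the estimator has the superoptimal rate on a dense class, as in Bosq and Blanke (2004).

**Corollary 3.1** *Under $A_1$–$A_3$, if $f_w$ is a trigonometric polynomial, then $\mathrm E^w\|\hat f_T-f_w\|^2=O(1/T)$.*

Our main result is that nothing is lost on Hölder balls, whatever the law of the sojourn times.

**Theorem 3.1** *Assume $A_1$–$A_3$ and (2.2). For $T\ge T_0$,*

$$c\,h_T^{2s}\le R_T\le\sup_{w\in\mathcal W}\mathrm E^w\|\hat f_T-f_w\|^2\le C\,h_T^{2s}.$$

*The positive constants $c,C,T_0$ depend only on $d,M,\kappa,\chi,s,L$ and $L-\|p\|_s$.*

The truncation in (2.3) has a simple meaning. A visit of duration $S$ moves a kernel estimator with bandwidth $h$ by about $S/(Th^d)$. This exceeds the bias $h^s$ when $S>Th^{d+s}$. The theorem says that the excess length of such visits does not affect the minimax rate.

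## 4 Asymptotic behaviour of the minimax risk

By (2.4), $R_T$ lies between the superoptimal rate and the classical rate. Both extremes can be characterized. We say that $X$ has a *square-integrable local time* if its occupation measure on $[0,1]$ has a density $\ell$ with $\mathrm E\|\ell\|^2<\infty$ (see Geman and Horowitz, 1980). Put $S_0=\int_0^1\mathbf 1\{X_t=X_0\}\,dt$.

**Proposition 4.1** *Assume $A_1$–$A_3$ and (2.2).*

1) *If $X$ has a square-integrable local time, then $R_T\asymp1/T$. Otherwise $TR_T\to\infty$.*

2) *If $P(S_0>0)>0$, then $R_T\asymp T^{-2s/(2s+d)}$. Otherwise $R_T=o(T^{-2s/(2s+d)})$.*

Between these extremes, suppose that the sojourn times have a large deviation spectrum: for each $\alpha>0$ the limit

$$I(\alpha)=\lim_{h\to0}\frac{\ln P(S_h\ge h^\alpha)}{\ln h}\in[0,\infty]\tag{4.1}$$

exists. Define

$$D(s)=\inf\{\alpha+I(\alpha):\ \alpha>0,\ I(\alpha)<s\},\qquad 0<s\le\infty.$$

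The function $D$ is nonincreasing, with values in $[0,d]$.

**Proposition 4.2** *Assume $A_1$–$A_3$, (2.2) and (4.1). If $D$ is continuous at $s$, then*

$$R_T=T^{-\frac{2s}{2s+d-D(s)}+o(1)}.$$

We shall see that $\mathrm ES_h=h^{D(\infty)+o(1)}$, so $D(\infty)$ is the mean correlation dimension of the occupation measure. The dimension that governs estimation can be larger, and it depends on the smoothness of the density.

**Example 4.1** Let $X$ be Markov. Suppose that, for some $H>0$ and all $0<t\le1$, its transition density is at most $Ct^{-dH}$ everywhere, and at least $ct^{-dH}$ when $|x-y|\le t^H$. This covers uniformly elliptic diffusions with smooth coefficients ($H=\frac12$) and isotropic stable processes modulo $\mathbb Z^d$. Then $A_1$–$A_3$ hold and, under (2.2),

$$R_T\asymp\begin{cases}1/T,&dH<1,\\ (\ln T)/T,&dH=1,\\ T^{-2s/(2s+d-1/H)},&dH>1.\end{cases}$$

For $H=\frac12$ these are the familiar orders for diffusions.

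**Example 4.2** Let $d\ne2$, $\nu=\min(d,2)$ and $0<q<\nu$. Let $\sigma$ be a stationary volatility process, redrawn at the times of a unit Poisson process from the law $P(\sigma_0\le x)=x^q$, $0<x\le1$. Put

$$X_t=X_0+\int_0^t\sigma_u\,dB_u\pmod{\mathbb Z^d},$$

where $X_0$ is uniform, $B$ is a Brownian motion, and $X_0,B,\sigma$ are independent. Then $A_1$–$A_3$ hold with $p=1$. For $L>1$ and $0<s<q$,

$$R_T\asymp T^{-\frac{2s}{d-\nu+s(1+\nu/q)}}.\tag{4.2}$$

When $d=1$ this is $T^{-2q/(1+q)}$, however small $s$ is.

## 5 Comparison with linear and truncated projection estimators

An estimator is *linear* if it has the form $T^{-1}\int_0^TK(x,Y_t)\,dt$, with $K$ bounded, measurable and nonrandom. The kernel may depend on $T,s,L$ and the law of $X$. Let $R_T^{\rm lin}$ be the minimax risk over $\mathcal W$ among these estimators, and let $\bar h_T$ be the smallest $h$ such that

$$\mathrm ES_h\le Th^{d+2s}.$$

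**Theorem 5.1** *Under $A_1$–$A_3$ and (2.2), $R_T^{\rm lin}\asymp\bar h_T^{2s}$.*

**Corollary 5.1** *Assume $A_1$–$A_3$ and (2.2).*

1) *If $s\ge d$, then $R_T^{\rm lin}\asymp R_T$.*

2) *Under (4.1), $R_T^{\rm lin}=T^{-2s/(2s+d-D(\infty))+o(1)}$.*

3) *In Example 4.2, $R_T^{\rm lin}\asymp T^{-2s/(2s+d-q)}$. For $s<q$ this exceeds $R_T$ by a power of $T$.*

In dimension one, parts 1) and 3) show that linear estimators are rate optimal for every process satisfying our assumptions if and only if $s\ge1$.

One might hope to remove the loss by choosing the truncation index from the data, as Bosq and Blanke (2004) do. This is not possible in general.

**Proposition 5.1** *In Example 4.2 let $d=1$, $L>1$ and $2s<q\le\frac12$. Let $\tilde f_T$ be the empirical trigonometric series of $Y$, ordered by frequency and truncated at any finite data-dependent index. For $T$ large enough,*

$$\sup_{w\in\mathcal W}\mathrm E^w\|\tilde f_T-f_w\|^2\ge c\,T^{-2s/(2s+1-q)}.$$

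For instance, when $q=\frac12$ and $s=\frac18$, no such estimator and no linear estimator beats $T^{-1/3}$, while $\hat f_T$ attains the minimax rate $T^{-2/3}$.

## 6 Proofs

Expectations of nonnegative variables under $P$ and $P^w$ agree within a factor $\kappa$. We therefore work under $P$ unless otherwise indicated.

### 6.1 Preliminary lemmas

Let $Z(B,I)$ be the time spent by $X$ in a set $B$ during an interval $I$. Partition $E$ into $h^{-d}$ half-open cubes $Q$ of side $h$, and let $Q^*$ be the union of $Q$ and its neighbours. Define $S_h^l(t)$ as $S_h(t)$, with the window $[t,t+l]$ in place of $[t,t+1]$.

The function $\varphi_\lambda(z)=\int_0^z\min(y,\lambda)\,dy$ is convex and satisfies

$$\tfrac12z\min(z,\lambda)\le\varphi_\lambda(z),\qquad\varphi_\lambda\Big(\sum_{i=1}^nz_i\Big)\le n^2\sum_{i=1}^n\varphi_\lambda(z_i).\tag{6.1}$$

If $|I|\le l$, $t\in I$ and $X_t\in Q$, then the remaining time $Z(Q,I\cap[t,\infty))$ is at most $S_h^l(t)$. Taking this remaining time as the variable of integration gives

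$$\varphi_\lambda(Z(Q,I))\le\int_I\mathbf 1_Q(X_t)\min(S_h^l(t),\lambda)\,dt.\tag{6.2}$$

**Lemma 6.1** *For all $h$ and $\lambda$:*

a) $P(S_h\ge h^d/2)\ge\frac12$, *and* $1/(4T)\le\delta_T(h)^2\le\mathrm ES_h/(Th^d)$.

b) $\mathrm E\min(S_h^l(0),\lambda)\asymp\mathrm E\min(S_h,\lambda)$, *with constants depending only on $l$ and $d$.*

c) $\mathrm E\varphi_\lambda(Z(Q^*,[0,2]))\le Ch^d\lambda\,\Omega(h,\lambda)$.

*Proof.* a) For each $Q$, the set of $t\in[0,1]$ with $X_t\in Q$ and $Z(Q,[t,1])<h^d/2$ has measure at most $h^d/2$. Summing over $Q$ and using stationarity gives the first claim. Hence $\delta\mapsto\Omega(h,Th^d\delta)$ is positive, as well as continuous and nonincreasing, and has a unique fixed point. This fixed point satisfies

$$\tfrac12\min\{1,1/(2T\delta)\}\le\delta\le\mathrm ES_h/(Th^d\delta),$$

which gives the second claim, and also (2.4).

b) If $t\in[0,l]$ and $X_t\in Q$, then $S_h^l(t)\le Z(Q^*,[0,2l])$. Therefore

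$$l\,\mathrm E\min(S_h^l(0),\lambda)\le2\sum_Q\mathrm E\varphi_\lambda(Z(Q^*,[0,2l])).$$

Split $Q^*$ into cubes and cover $[0,2l]$ by intervals of length $l'$. By (6.1) and (6.2), the right side is at most $C(l,l',d)\,\mathrm E\min(S_h^{l'}(0),\lambda)$. Here $l$ and $l'$ are arbitrary, so b) follows.

c) Split in the same way with $l'=1$, and use the following consequence of $A_1$ and $A_3$:

$$\mathrm E[\mathbf 1_Q(X_0)\min(S_h,\lambda)]\le M^2h^d\lambda\,\Omega(h,\lambda).\qquad\square\tag{6.3}$$

Fix a clock rate $w$. Call a bounded measurable process $F$ *local* if $F_u$ is a fixed functional of $(X_{u+v},w_{u+v})_{0\le v\le\kappa}$. Put

$$m(F)=\mathrm Ew_0F_0,\qquad\Delta(I,F)=\sup_{[u_1,u_2]\subset I}\Big|\int_{u_1}^{u_2}w_u\,(F_u-m(F))\,du\Big|.$$

The quantity $\Delta$ is subadditive in $F$. By a change of variable, for any interval $J$ with $A^{-1}(J)\subset I$,

$$\Big|\int_JF_{A^{-1}(t)}\,dt-|J|\,m(F)\Big|\le\Delta(I,F).\tag{6.4}$$

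**Lemma 6.2** *If $F$ is local and $|I|\ge1$, then*

$$\mathrm E\Delta(I,F)\le C|I|\,\mathrm E|F_0|,\qquad\mathrm E\Delta(I,F)^2\le C|I|\,\mathrm E\Big(\int_0^1|F_u|\,du\Big)^2.$$

*Proof.* The first bound is immediate. For the second we use the decomposition of McLeish (1975). Let $b^2=\mathrm E(\int_0^1|F_u|du)^2$, so that $|m(F)|\le\kappa b$. We may take $I=[0,n]$ with $n$ an integer. The variables $\xi_i=\int_{i-1}^iw_u(F_u-m(F))\,du$ are centred, with $L^2$ norm at most $Cb$.

Let $\mathcal G_i$ be the past of $(X,w)$ up to time $i+\kappa$. By (2.1), $\mathrm E[\xi_i\mid\mathcal G_{i-j}]$ has $L^2$ norm at most $Cbe^{-j/M}$. Thus

$$\xi_i=\sum_{j\ge0}\big(\mathrm E[\xi_i\mid\mathcal G_{i-j}]-\mathrm E[\xi_i\mid\mathcal G_{i-j-1}]\big).$$

For fixed $j$ the terms are martingale differences in $i$. Apply Doob's inequality and sum over $j$ to obtain $\mathrm E\max_{k\le n}|\xi_1+\dots+\xi_k|^2\le Cnb^2$. Each of the two incomplete unit intervals contributes at most $\max_i\int_{i-1}^iw_u|F_u-m(F)|\,du$, whose second moment is at most $Cnb^2$. $\square$

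**Lemma 6.3** *Let $1\le|I|\le\kappa T$ and $V=T^{-1}\Delta(I,K_h(x-X_\cdot))$. For $\delta>0$ write $\Omega=\Omega(h,Th^d\delta)$. Uniformly in $x$,*

$$\mathrm EV\le C(\Omega+\sqrt{\delta\Omega}),\qquad\mathrm EV^2\le C\,\frac{\mathrm ES_h}{Th^d}.$$

*Proof.* The Fourier transform of $\chi$ decreases rapidly. By Poisson summation, $|K_h(x-\cdot)|\le c_Qh^{-d}$ on each cube $Q$, with $\sum_Qc_Q\le C$. Let $\lambda=Th^d\delta$. Write $K_h(x-X_u)=\sum_Q(F_u^Q+G_u^Q)$, where $F^Q$ is the part on $\{X_u\in Q,\ S_h(u)\le\lambda\}$ and $G^Q$ is the part on $\{X_u\in Q,\ S_h(u)>\lambda\}$. Both are local.

By (6.3), $\mathrm E|G_0^Q|\le Cc_Q\Omega$. Writing a square as twice an integral over $u<v$, we also have

$$\Big(\int_0^1\mathbf 1\{X_u\in Q,\ S_h(u)\le\lambda\}\,du\Big)^2\le2\int_0^1\mathbf 1_Q(X_u)\min(S_h(u),\lambda)\,du.$$

Hence $\mathrm E(\int_0^1|F_u^Q|\,du)^2\le Cc_Q^2h^{-d}\lambda\Omega=Cc_Q^2T\delta\Omega$. Apply the first bound of Lemma 6.2 to $G^Q$ and the second to $F^Q$, and sum over $Q$. This proves the first inequality. For the second, take $\lambda=1$, so that $G^Q=0$, and use Minkowski's inequality. $\square$

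### 6.2 Proof of Proposition 3.1

Write $f=f_w$, and note that $f\le\kappa M$. Since $\|\hat f_T\|^2\le k_TT^2$, we may suppose that $T$ is large. By Lemma 6.1 a), terms of order $1/T$ can be absorbed in the bound.

*The clock.* Let $G=\{\sup_{0\le u\le T}|A(u)-u|\le T/100\}$. The process $w$ is bounded, stationary and geometrically strongly mixing. Hence, for each $\eta>0$,

$$P(|A(u)-u|\ge\eta u)\le Ce^{-c\sqrt u}$$

(Bosq and Blanke, 2004, Lemma 6.1, with block length $\sqrt u$). Apply this with $\eta=1/400$ at the points $iT/400$, $1\le i\le400$. Since $A$ is increasing, $P(G^c)\le Ce^{-c\sqrt T}$. So $G^c$ contributes $O(1/T)$ to the risk.

Let $I_r$ be $J_r$ enlarged by $T/100$ on each side. On $G$ we have $A^{-1}(J_r)\subset I_r$. By (6.4), the average of $F_{A^{-1}(t)}$ over $J_r$ then differs from $m(F)$ by at most

$$V_r(F)=24\,\Delta(I_r,F)/T.$$

*Decoupling.* The variable $V_r(F)$ depends only on $(X,w)$ over $I_r+[0,\kappa]$, and these intervals are at least $T/50$ apart. On $G$, any statistic built from the first $r-1$ segments agrees with a function of the past up to $\sup I_{r-1}+\kappa$. By $\beta$-mixing, in the expectation of a function bounded by $B$, that past and the later intervals may be replaced by independent copies at a cost of at most $CBe^{-cT}$. Below we always have $B\le\exp(C\ln^2T)$, so these costs are negligible.

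*Step 1.* Let $F_u=\min\{1,\hat S_h(A(u))/(Th^d\gamma_k)\}$ and $m_{h,k}=m(F)$. This process is local, and

$$\kappa^{-1}S_h^{1/\kappa}(u)\le\hat S_h(A(u))\le\kappa S_h^\kappa(u).$$

By Lemma 6.1 b) there is $C_1\ge2$ such that

$$C_1^{-1}\,\Omega(h,Th^d\gamma_k)\le m_{h,k}\le C_1\,\Omega(h,Th^d\gamma_k).\tag{6.5}$$

Since $0\le F\le1$, Lemma 6.2 gives $\mathrm EV_r(F)^2\le Cm_{h,k}/T$. Therefore

$$P\big(V_r(F)>\tfrac12(m_{h,k}+\gamma_k)\big)\le\frac C{T\gamma_k}\le CT^{-1/2}.$$

Let $G'$ be the event that $|\hat\Omega_{h,k}-m_{h,k}|\le\frac12(m_{h,k}+\gamma_k)$ for all $h\in\mathcal H_T$ and $k\le k_T$. A median of five numbers leaves an interval only if three of them do. Decoupling and a union bound give

$$P(G\setminus G')=O(T^{-3/2}\ln^3T)=O(1/T).$$

Now fix $h\in\mathcal H_T$. Let $k$ be the smallest index with $\gamma_k\ge3C_1\delta_T(h)$. It exists because $\gamma_{k_T}\to\infty$, and Lemma 6.1 a) gives $\gamma_k\le6C_1\delta_T(h)$. By (6.5) and the monotonicity of $\Omega$ in $\lambda$,

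$$m_{h,k}\le C_1\delta_T(h)\le\gamma_k/3.$$

So $\hat\Omega_{h,k}\le\gamma_k$ on $G'$. Conversely, on $G'$ the inequality $\hat\Omega_{h',k}\le\gamma_k$ implies $m_{h',k}\le3\gamma_k$. It follows that, on $G'$, $\hat h_k$ belongs to the nonrandom set

$$\mathcal H'=\{h'\in\mathcal H_T:\ h'\le h,\ \Omega(h',Th'^d\gamma_k)\le3C_1\gamma_k\}.$$

*Step 2.* If the median of three numbers is at distance $z$ from a point, then two of them are at distance at least $z$ from it. Hence, on $G\cap\{\hat h_k=h'\}$,

$$|g_k(x)-K_{h'}*f(x)|^2\le\sum_{6\le r<r'\le8}V_rV_{r'},\qquad V_r=V_r(K_{h'}(x-X_\cdot)).$$

After decoupling, $\hat h_k$, $V_r$ and $V_{r'}$ are independent, so only *first* moments of the $V_r$ are needed. For $h'\in\mathcal H'$, Lemma 6.3 bounds them by $C\gamma_k$. Moreover $\|K_{h'}*f-f\|\le b_h(f)$ when $h'\le h$.

Let $\Pi_j$ be the orthogonal projector on $\mathrm{span}(g_1,\dots,g_j)$. Bound $\|f-\Pi_kf\|$ by $\|f-g_k\|$ on $G'$ and by $\|f\|$ elsewhere. We obtain

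$$\mathrm E\,\mathbf 1_G\|f-\Pi_kf\|^2\le2b_h(f)^2+C\gamma_k^2.\tag{6.6}$$

*Step 3.* Put $a_j=\int fe_j$. For a nonrandom continuous function $e$ with $\|e\|\le1$, Lemma 6.2 and $A_1$ give $\mathrm EV_r(e(X_\cdot))^2\le C/T$. On $G$, with $V_r=V_r(e_j(X_\cdot))$,

$$|\hat a_j-a_j|^4\le\sum_{9\le r<r'\le11}\min(V_r,2T)^2\min(V_{r'},2T)^2.$$

The function $e_j$ is built from the first eight segments. Decoupling thus gives $\mathrm E\,\mathbf 1_G|\hat a_j-a_j|^4\le C/T^2$.

Soft thresholding at level $\gamma_j$ is 1-Lipschitz. Its error is at most $\min(|a_j|,2\gamma_j)$ when $|\hat a_j-a_j|\le\gamma_j$. In all cases, therefore, its error is at most

$$\min(|a_j|,2\gamma_j)+|\hat a_j-a_j|^2/\gamma_j.$$

Use $2\gamma_j$ for $j\le k$ and $|a_j|$ for $j>k$. By orthogonality,

$$\|\hat f_T-f\|^2\le2\|f-\Pi_kf\|^2+8\sum_{j\le k}\gamma_j^2+2\sum_{j\le k_T}\frac{|\hat a_j-a_j|^4}{\gamma_j^2}.$$

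The middle term is at most $C\gamma_k^2$. The expectation of the last term on $G$ is at most $CT^{-1}\sum_j4^{-j}$. We conclude by (6.6) and $\gamma_k\le6C_1\delta_T(h)$. $\square$

### 6.3 Proof of Theorem 3.1

By (2.4), $h_T\in\mathcal H_T$ for large $T$. Jackson's theorem gives $b_h(f)\le C\|f\|_sh^s$. The upper bound follows from Proposition 3.1 with $h=h_T$.

For the lower bound we speed up or slow down visits at random, with a bias proportional to the truncated length of the visit. A truncated linear tilt of this kind was used for a scalar mean by Dang, Lee, Song and Valiant (2023).

Number the cubes of side $h$ as $Q_1,\dots,Q_N$, where $N=h^{-d}$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$, and let $\psi_i$ be its copy rescaled to $Q_i$. Then $\sum_i\|\psi_i\|^2=\|\psi\|^2$, and $\|\sum_i\theta_i\psi_i\|_s\le Ch^{-s}$ whenever all $|\theta_i|\le1$.

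**Lemma 6.4** *Let $c_0=(1-\kappa^{-1})/(eM^2)$, $\lambda>0$ and $0<\eta\le c_0\Omega(h,\lambda)$. For $\theta\in[-\frac12,\frac12]^N$ there are clock rates with densities*

$$f_\theta=p+\eta\sum_i\theta_i\psi_i$$

*and with the following properties.*

- *The variable $w_0$ and the path $(Y_t)_{0\le t\le T}$ are functions, not depending on $\theta$, of $X$, of a random set $\mathcal T$ with at most $\kappa T+2$ points, and of signs $(\varepsilon_{\tau i})_{\tau\in\mathcal T,\,i\le N}$.*
- *The law of $(X,\mathcal T)$ does not depend on $\theta$.*
- *Given $(X,\mathcal T)$, the signs are independent with means $\theta_i\,\zeta_i(\tau)$. The weights $\zeta_i(\tau)\in[0,1]$ are functions of $X$ and $\tau$, and*

$$\mathcal I_i:=\mathrm E\sum_{\tau\in\mathcal T}\zeta_i(\tau)^2\le C\,Th^d\,\Omega(h,\lambda)/\lambda.\tag{6.7}$$

*Proof.* Take a unit Poisson process on $\mathbb R$, independent of $X$. Retain a point $\tau$ if there is no other point in $(\tau-1,\tau)$. The retained points have intensity $e^{-1}$, and their intervals $[\tau,\tau+1)$ are disjoint. Define

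$$\zeta_i(\tau)=\min\{1,Z(Q_i^*,[\tau,\tau+2])/\lambda\},\qquad m_i(x)=e^{-1}\,\mathrm E\Big[\int_{-1}^0\zeta_i(\tau)\,d\tau\ \Big|\ X_0=x\Big].$$

If $X_0\in Q_i$ and $-1\le\tau\le0$, then $Z(Q_i^*,[\tau,\tau+2])\ge S_h$. By $A_3$ we can choose a version with $m_i\ge\Omega(h,\lambda)/(eM)$ on $Q_i$. So the function $v_i=\eta\psi_i/(pm_i)$, extended by zero outside $Q_i$, satisfies $|v_i|\le1-\kappa^{-1}$.

Generate signs with the stated conditional means from independent uniform marks attached to the Poisson points. Set

$$w_t=1+\sum_{\tau\text{ retained}}\mathbf 1_{[\tau,\tau+1)}(t)\sum_i\varepsilon_{\tau i}\,v_i(X_t).$$

Then $(X,w)$ is stationary and $\kappa^{-1}\le w\le\kappa$. By Campbell's formula,

$$p(x)\,\mathrm E[w_0\mid X_0=x]=p(x)\Big(1+\sum_i\theta_iv_i(x)m_i(x)\Big)=f_\theta(x).$$

In particular $\mathrm Ew_0=1$.

The variable $w_t$ depends on $X$ over $[t-1,t+2]$ and on the marked Poisson process over $[t-2,t]$. For independent pairs of $\sigma$-fields, the joint $\rho$ is the maximum of the two coefficients and the joint $\beta$ is at most their sum (Bradley, 2005, Section 5). So for $u>3$ the coefficients of $(X,w)$ at lag $u$ are at most those of $X$ at lag $u-3$. Since $M\ge2$ and $e^{3/2}<5$, (2.1) holds for all $u\ge0$.

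Let $\mathcal T$ be the set of retained points in $(-1,\kappa T]$. Together with $X$ and their signs, they determine $w$ on $[0,\kappa T]$, and hence $Y$ on $[0,T]$. Finally, (6.1) gives $\zeta_i(0)^2\le2\lambda^{-2}\varphi_\lambda(Z(Q_i^*,[0,2]))$. So (6.7) follows from Lemma 6.1 c). $\square$

Take $h=h_T/2$, so that $\delta:=\delta_T(h)>h^s$. Take $\lambda=Th^d\delta$, so that $\Omega(h,\lambda)=\delta$ and $\mathcal I_i\le C_2$ for a constant $C_2$. Let $\eta=ch^s$, with $c\le c_0$ small enough that $\|f_\theta\|_s\le L$ for all $\theta$. This is possible by (2.2).

Restrict $\theta$ to $\{\pm\frac12\}^N$. The Kullback divergence between two signs with means $\pm\zeta/2$ is

$$\frac\zeta2\ln\frac{1+\zeta/2}{1-\zeta/2}\le\zeta^2.$$

Hence, for two vertices differing only in coordinate $i$, the divergence between the laws of $(X,\mathcal T,\varepsilon)$ is at most $\mathcal I_i\le C_2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ has, at some vertex, an expected number of wrong coordinates of at least $Ne^{-C_2}/4$.

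Given $\tilde f$, estimate the sign of $\theta_i$ by that of $\int(\tilde f-p)\psi_i$. The $\psi_i$ are orthogonal, so each error contributes at least $\eta^2\|\psi_i\|^2/4$ to $\|\tilde f-f_\theta\|^2$. Therefore

$$R_T\ge\frac{e^{-C_2}}{16\kappa}\,\|\psi\|^2\eta^2\ge c\,h_T^{2s}.\qquad\square$$

### 6.4 Proof of Proposition 4.1

1) Suppose that the local time is square integrable, and let $\ell_2$ be the occupation density on $[0,2]$. Then

$$\mathrm ES_h=\mathrm E\int_0^1S_h(t)\,dt\le\mathrm E\iint_{|x-y|\le h}\ell_2(x)\ell_2(y)\,dx\,dy\le(2h)^d\,\mathrm E\|\ell_2\|^2.$$

By Lemma 6.1 a), $(h_T/2)^{2s}<\delta_T(h_T/2)^2\le C/T$. With (2.4) this gives $R_T\asymp1/T$.

Conversely, suppose that $Th_T^{2s}\le C$ along a sequence $T\to\infty$. Let $\ell^{(h)}$ be equal to $h^{-d}Z(Q,[0,1])$ on each cube $Q$ of side $h$. Sum (6.2) over $Q$, with $h=h_T$ and $\lambda=Th^{d+s}$, and use (2.3). With $\Lambda=Th_T^s\ge\sqrt T/2$, this gives

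$$\mathrm E\int\varphi_\Lambda(\ell^{(h_T)}(x))\,dx\le Th_T^{2s}\le C.$$

By Jensen's inequality the same bound holds with $\ell^{(h)}$ for any $h\ge h_T$. Fix $h$ and let $T\to\infty$ along the sequence. Fatou's lemma gives $\mathrm E\|\ell^{(h)}\|^2\le2C$. Since $\|\ell^{(h)}\|$ increases as $h$ decreases, the dyadic martingale $(\ell^{(h)})$ is almost surely bounded in $L^2(E)$. Its limit is an occupation density $\ell$, and $\mathrm E\|\ell\|^2\le2C$.

2) We have $\mathrm ES_h\downarrow\mathrm ES_0$. If this limit is zero, then for each $\epsilon>0$ and large $T$, (2.3) holds at the largest $h\le\epsilon T^{-1/(2s+d)}$. Otherwise $P(S_0>c)>c$ for some $c>0$, and (2.3) gives

$$c\min(c,Th_T^{d+s})\le Th_T^{d+2s}.$$

Since $h_T^s<c$ eventually, $Th_T^{d+2s}\ge c^2$. Now use (2.4). $\square$

### 6.5 Proof of Proposition 4.2

By Lemma 6.1 a), $I(\alpha)=0$ for $\alpha>d$. We claim that, for every real $y$,

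$$\Omega(h,h^y)=h^{\omega(y)+o(1)},\qquad\omega(y)=\inf_{\alpha>0}\{I(\alpha)+(\alpha-y)_+\}.\tag{6.8}$$

In one direction, $\Omega(h,h^y)\ge P(S_h\ge h^\alpha)\,h^{(\alpha-y)_+}$ for each $\alpha$. In the other, put $\alpha_j=j\epsilon$ and choose $n$ with $\alpha_n>d$. Since $S_h\le1$,

$$\Omega(h,h^y)\le\sum_{j=1}^nP(S_h\ge h^{\alpha_j})\,h^{(\alpha_{j-1}-y)_+}+h^{(\alpha_n-y)_+}\le h^{\omega(y)-\epsilon+o(1)}.$$

This proves (6.8). The case $y=0$ gives $\mathrm ES_h=h^{D(\infty)+o(1)}$.

If $y>D(s)-s$, some $\alpha$ satisfies $I(\alpha)<s$ and $I(\alpha)+\alpha-y<s$. Then $\omega(y)<s$.

If $y<D(s)-s$, continuity provides $s'>s$ with $y<D(s')-s$. Separating the cases $I(\alpha)\ge s'$ and $I(\alpha)<s'$, we get $\omega(y)\ge\min\{s',D(s')-y\}>s$.

Inequality (2.3) reads $\Omega(h,Th^{d+s})\le h^s$, and $\Omega$ is monotone in its second argument. Put $z=2s+d-D(s)>0$. For each $\epsilon>0$ and all small $h$, (2.3) therefore holds when $T\ge h^{-z-\epsilon}$ and fails when $T\le h^{-z+\epsilon}$. Hence $h_T=T^{-1/z+o(1)}$. $\square$

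### 6.6 Proofs for Examples 4.1 and 4.2

We use the fact that a stationary Markov process satisfying Doeblin's minorization is geometrically $\phi$-mixing. It then satisfies $A_2$, because $\beta\le\phi$ and $\rho\le2\sqrt\phi$ (Bradley, 2005).

*Example 4.1.* The bounds at $t=1$ give $A_1$ and the minorization. Put

$$m(h)=\int_0^1\min(1,h^dt^{-dH})\,dt.$$

The density bounds give $\mathrm E[S_h\mid X_0]\asymp m(h)$. Writing $S_h^2$ as twice an integral over ordered times, the Markov property gives $\mathrm E[S_h^2\mid X_0]\le Cm(h)^2$. By the inequalities of Paley–Zygmund and Jensen,

$$\mathrm E[\min(S_h,\lambda)\mid X_0]\asymp\min(m(h),\lambda).$$

This proves $A_3$. For small $h$, it also shows that (2.3) holds if $Cm(h)\le Th^{d+2s}$ and fails if $cm(h)>Th^{d+2s}$. In the three cases, $m(h)$ is of order $h^d$, $h^d\ln(2/h)$ and $h^{1/H}$ respectively, and the rates follow.

*Example 4.2.* The law of $X$ is translation invariant, so $p=1$ and $A_3$ holds. Consider the event that exactly two redraws occur in $[0,1]$, the first before time $\frac13$ with a value at least $\frac12$, and the second after time $\frac23$. On this event $\sigma_1$ is a fresh draw, and the density of $X_1$ given $X_0$ and $\sigma$ is bounded below. This is Doeblin's minorization for $(X,\sigma)$.

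Let $\sigma_*=\min_{[0,1]}\sigma$. Then $P(\sigma_*\le x)\le2x^q$, and

$$\mathrm E[S_h\mid\sigma]\le\int_0^1\min\Big\{1,C\Big(\frac h{\sigma_*\sqrt t}\Big)^d\Big\}\,dt\le C\min\{1,(h/\sigma_*)^\nu\}.$$

On the other hand, with probability $e^{-1}$ there is no redraw in $[0,1]$. Moreover, with probability bounded below, $B$ spends a time at least $c\min(1,r^\nu)$ in the ball of radius $r$ during $[0,1]$. This follows from scaling of the exit time if $d\ge3$, and from the Paley–Zygmund argument above if $d=1$. Using Jensen's inequality for the upper bound, we conclude that

$$\mathrm E\min(S_h,\lambda)\asymp\mathrm E\min\{\lambda,1,(h/\sigma_0)^\nu\}.$$

Since $q<\nu$, integration gives

$$\Omega(h,\lambda)\asymp\min(1,h^q\lambda^{-q/\nu})\quad(0<\lambda\le1),\qquad\mathrm ES_h\asymp h^q.\tag{6.9}$$

For $s<q$, the least $\lambda$ with $\Omega(h,\lambda)\le h^s$ is thus of order $h^{\nu(1-s/q)}$. Equating this with $Th^{d+s}$ gives (4.2). $\square$

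### 6.7 Proof of Theorem 5.1 and Corollary 5.1

By (6.4) and the second inequality of Lemma 6.3, the linear estimator with kernel $K_h(x-y)$ has maximal risk at most

$$C\{h^{2s}+\mathrm ES_h/(Th^d)\}.\tag{6.10}$$

The choice $h=\bar h_T$ gives the upper bound.

For the lower bound, take $h=\bar h_T/2$. Let $\tilde f$ be a linear estimator, let $K$ be its integral operator, and let $R$ be its maximal risk. By stationarity, $\mathrm E^w\tilde f=Kf_w$ for every clock rate $w$.

*Bias.* For $\theta\in\{\pm1\}^N$ and small $c$, let $f=p+ch^s\sum_i\theta_i\psi_i$. The clock rate $w=(f/p)(X)$ belongs to $\mathcal W$ and has density $f$. Averaging $\|Kf-f\|^2$ over $\theta$ gives

$$R\ge c^2h^{2s}\sum_i\|K\psi_i-\psi_i\|^2.\tag{6.11}$$

*Variance.* Apply Lemma 6.4 with $\lambda=1$ and $\eta=c_0\mathrm ES_h$. Then $\mathcal I_i\le CTh^d\,\mathrm ES_h$. The likelihood ratio of $(X,\mathcal T,\varepsilon)$ with respect to $\theta=0$ is

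$$\mathcal L_\theta=\prod_{\tau,i}\big(1+\theta_i\varepsilon_{\tau i}\zeta_i(\tau)\big).$$

For fixed $T$ and $h$, this is a polynomial in $\theta$ with bounded degree and bounded coefficients. Write $\mathrm E_0$ for expectation at $\theta=0$. For every $x$,

$$\mathrm E_0\big[w_0\mathcal L_\theta\,(\tilde f(x)-p(x))\big]=Kf_\theta(x)-p(x).$$

Differentiate at $\theta=0$. With $U_i=\sum_\tau\varepsilon_{\tau i}\zeta_i(\tau)$,

$$\mathrm E_0\big[w_0(\tilde f(x)-p(x))\,U_i\big]=\eta\,K\psi_i(x).$$

At $\theta=0$ the $U_i$ are orthogonal, with second moments $\mathcal I_i$, and the clock rate belongs to $\mathcal W$. Bessel's inequality and integration in $x$ give

$$\kappa R\ge\mathrm E_0\big[w_0^2\|\tilde f-p\|^2\big]\ge\sum_i\frac{\eta^2\|K\psi_i\|^2}{\mathcal I_i}\ge c\,\frac{\mathrm ES_h}{Th^d}\sum_i\|K\psi_i\|^2.\tag{6.12}$$

By the definition of $\bar h_T$, $\mathrm ES_h/(Th^d)>h^{2s}$. Also $\|K\psi_i-\psi_i\|^2+\|K\psi_i\|^2\ge\|\psi_i\|^2/2$. Combining (6.11) and (6.12) gives $R\ge ch^{2s}$, and the theorem is proved.

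If $s\ge d$, then (2.4) gives $Th_T^{d+s}\ge Th_T^{2s}\ge\frac14$. Since $S_h\le1$, (2.3) then implies $\mathrm ES_{h_T}\le4Th_T^{d+2s}$. Part 1) of the corollary follows from (6.10) with $h=h_T$. Parts 2) and 3) follow from (6.8) with $y=0$ and from (6.9). $\square$

### 6.8 Proof of Proposition 5.1

Put $h=T^{-1/(2s+1-q)}$, not necessarily dyadic, and $n=\lfloor1/(4h)\rfloor$. The assumptions give $Th\to0$ and $Th^q\to\infty$. Let $f(x)=1+ch^s\cos(2\pi nx)$ and $w=f(X)$. For small $c$, $w$ belongs to $\mathcal W$.

If $\tilde f_T$ omits a basis function of frequency less than $n$, it also omits the frequency $n$. In that case $\|\tilde f_T-f\|^2\ge c^2h^{2s}/2$.

Otherwise, let $\mu_T$ be the empirical measure of $Y$ and let $\Phi$ be the Fejér kernel of degree $n-1$. Its Fourier coefficients lie in $[0,1]$ and $\Phi*f=1$, so

$$\|\tilde f_T-f\|\ge\|\Phi*\mu_T-1\|.$$

Moreover $\Phi\ge0$, and $\Phi(x)\ge4n/\pi^2$ for $|x|\le2h$.

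Call an integer $i\in[0,T/\kappa-1]$ *quiet* if $X$ stays within $h$ of $X_i$ during $[i,i+1]$. Let $N_T$ be the number of quiet integers. Each of them adds at least $c'/(Th)$ to $\Phi*\mu_T$ on an arc of length $2h$. For large $T$ this height is at least $2$. The square of a sum of nonnegative terms is at least the sum of their squares, so

$$\|\Phi*\mu_T-1\|^2\ge c''N_T/(T^2h).$$

An integer $i$ is quiet if $\sigma_i\le h$, there is no redraw in $[i,i+1]$, and $B$ stays within $1$ of $B_i$ during this interval. Hence $\mathrm EN_T\ge cTh^q\to\infty$. By $A_2$, $\operatorname{Var}N_T\le C\,\mathrm EN_T$. With probability tending to one, the last lower bound is therefore at least $ch^{q-1}/T=ch^{2s}$.

On that event the error is at least $ch^{2s}$ for every truncation index, which proves the proposition. $\square$

## References

Amorino, C. and Gloter, A. (2021). Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

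Blanke, D. (2004). Sample paths adaptive density estimation, *Math. Methods Statist.*, 13, 123-152.

Blanke, D. and Bosq, D. (2000). A family of minimax rates for density estimators in continuous time, *Stochastic Anal. Appl.*, 18, 871-900.

Bosq, D. and Blanke, D. (2004). Local superefficiency of data-driven projection density estimators in continuous time, *SORT*, 28, 37-54.

Bosq, D. and Davydov, Yu. (1999). Local time and density estimation in continuous time, *Math. Methods Statist.*, 8, 22-45.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, 2, 107-144.

Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes, *Stochastic Process. Appl.*, 21, 179-193.

Comte, F. and Merlevède, F. (2005). Super optimal rates for nonparametric density estimation via projection estimators, *Stochastic Process. Appl.*, 115, 797-826.

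Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case, *Probab. Theory Related Fields*, 137, 25-47.

Dang, T., Lee, J.C.H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments, *Advances in Neural Information Processing Systems*, 36.

Geman, D. and Horowitz, J. (1980). Occupation densities, *Ann. Probab.*, 8, 1-67.

Humbert, P., Le Bars, B. and Minvielle, L. (2022). Robust kernel density estimation with median-of-means principle, *Proc. 39th International Conference on Machine Learning*, PMLR 162.

McLeish, D.L. (1975). A maximal inequality and dependent strong laws, *Ann. Probab.*, 3, 829-839.

Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Rigollet, P. and Tsybakov, A.B. (2007). Linear and convex aggregation of density estimators, *Math. Methods Statist.*, 16, 260-280.

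Sköld, M. and Hössjer, O. (1999). On the asymptotic variance of the continuous-time kernel density estimator, *Statist. Probab. Lett.*, 44, 97-106.

Strauch, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes, *Ann. Statist.*, 46, 3451-3480.

Totoki, H. (1966). Time changes of flows, *Mem. Fac. Sci. Kyushu Univ. Ser. A*, 20, 27-55.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
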